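# Optimal Group Sequential SMART Designs with Binary Outcomes and Many Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential multiple-assignment randomized trial (SMART) with $K$ stages, two treatments and two response categories per stage contains $4^K$ pathways. We ask how large the trial must be before adaptive allocation can bring its expected proportion of failures down to that of the best dynamic treatment regime (DTR). The response probabilities are arbitrary, and primary outcomes may be examined at only $m$ interim analyses. For fixed $m$ and $K\to\infty$, the worst-case answer is $2^{(1+1/m)K+o(K)}$ patients. The minimax excess proportion of failures tends to zero at any larger exponential rate and to one at any smaller rate. With unrestricted adaptation the threshold is $2^{K+o(K)}$. We obtain the corresponding thresholds for $A$ treatments and $R$ response categories, for all fixed $2\le R\le A$. The main step shows that one cohort of $A^{K+o(K)}$ patients, with randomization probabilities drawn in advance, suffices to estimate the success probability of the best DTR. The results determine exponents and do not supply practical sample sizes for two- or three-stage trials.

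## 1 Introduction

A SMART randomizes each patient repeatedly, so that later treatments can be tailored to earlier responses (Murphy, 2005). Its purpose is to find a good DTR, which is a rule for choosing each treatment from the patient's history. For example, the M-Bridge study randomized college students to early or late alcohol prevention and then re-randomized those who reported heavy drinking. Fixed randomization keeps assigning treatment sequences that the accumulating outcomes show to be poor. Outcome-adaptive SMARTs have therefore been proposed by Cheung et al. (2015), Wang et al. (2022) and Norwood et al. (2024).

Ghosh et al. (2024) made the number of failures an explicit design criterion. Building on Rosenberger et al. (2001), they derived allocation ratios for a two-stage SMART under variance constraints, passing information backward from the second stage to the first. Their procedure needs the earlier primary outcomes before each new allocation. They pointed to two further problems: trials with more stages, and trials updated only between groups of patients, such as an M-Bridge study recruited over several semesters. Here we treat the two together and ask how much a given number of updates can achieve.

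The obstacle is the number of pathways, which is $(AR)^K$ for $A$ treatments and $R$ responses per stage. The general guarantees we know of for learning from complete patient trajectories scale with this number in the worst case (Jonsson et al., 2020; Bai et al., 2022; Shah et al., 2026). The matching lower bounds of Bai et al. use trees with no random intermediate responses or with a single stage, so they do not settle the question for a SMART. For $A=R=2$, the closest result we know of is due to Drucker (2020). He approximates the optimal value, with exponentially small error, using $4^{(1-c)K}$ queries for a very small $c>0$. In his model responses are known to be uniform and any pathway can be queried. A trial cannot choose its patients' responses.

In this work, we find the exact exponential rate for fixed $2\le R\le A$ and every fixed number of interim analyses, as $K\to\infty$. In the binary case, one analysis requires $4^{K+o(K)}$ patients, two require $(2\sqrt2)^{K+o(K)}$, and unrestricted adaptation requires $2^{K+o(K)}$. Thus two analyses already allow a trial to treat almost all its patients nearly optimally while observing an exponentially small fraction of the pathways.

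The main contribution is a non-adaptive estimator of the optimal value that needs exponentially fewer patients than non-adaptive selection of an optimal DTR. A gap between these two tasks is known for linear contextual bandits (Kong et al., 2020). The construction borrows effort levels from multilevel Monte Carlo and limited discrepancy search (Giles, 2008; Harvey and Ginsberg, 1995). The other borrowed tools are credited where they are used.

Section 2 gives the framework and Section 3 states the results. Section 4 constructs the allocation process, and Section 5 discusses its limitations. The derivations are in the Appendix.

## 2 General Framework

Fix integers $2\le R\le A$. At each of $K$ stages, a patient receives one of $A$ treatments and then shows a response in $\{0,\dots,R-1\}$. The primary outcome is a success if the last response equals 1. A *history* of depth $k$ lists the first $k$ treatments and responses. A *model* specifies an arbitrary response law $\gamma(\cdot\mid h,a)$ for each history $h$ of depth less than $K$ and each treatment $a$. Patients respond independently according to this model.

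A DTR $d$ assigns a treatment $d(h)$ to each such history. Write $h\in d$ if the treatments in $h$ agree with $d$. When $w$ extends $v$, let $P(w\mid v)$ be the product of the response probabilities between them, and put $P(w)=P(w\mid\emptyset)$. Let $p_d$ be the success probability of $d$, and let $V(v)$ be the largest success probability attainable from $v$. Then $p^*=\max_d p_d=V(\emptyset)$.

A *design with $m$ interim analyses* treats $n$ patients in $m+1$ successive cohorts. Assignments and cohort sizes may depend on external randomization and on all treatments and intermediate responses observed so far. They may depend on the primary outcomes of earlier cohorts only. We write $m=\infty$ when every outcome may be used as soon as it is observed.

Throughout, $K$ is large, implied constants depend only on $A$, $R$ and $m$, and
$$\epsilon_K=(\log\log K)^{-1/2}.$$

## 3 Optimal Allocation Criterion

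Let $F$ be the number of failures in the trial. An investigator who knew the model would incur $n(1-p^*)$ failures on average. We study the minimax excess proportion of failures,
$$\rho_m(n,K)=\inf_{\text{designs}}\ \sup_{\text{models}}\left\{\frac{E(F)}{n}-(1-p^*)\right\}.$$
Put $\theta=\log A/\log R$ and
$$\beta_m=A\,R^{1/(1+\theta+\cdots+\theta^{m-1})},\qquad \beta_\infty=A.$$

**Theorem 1.** *Fix $2\le R\le A$, $m\in\{1,2,\dots,\infty\}$ and $\eta\in(0,1)$, and let $K\to\infty$.*

*(a) If $n\ge(\beta_m+\eta)^K$, then $\rho_m(n,K)\to0$.*

*(b) If $n\le(\beta_m-\eta)^K$, then $\rho_m(n,K)\to1$.*

*Both statements also hold for the minimax value of $p^*-E(p_{\hat d})$, where $\hat d$ is a DTR recommended after $m$ cohorts containing $n$ patients in total.*

| Threshold $\beta_m$ | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=\infty$ |
|---|---|---|---|---|---|
| $A=2,\ R=2$ | 4 | 2.83 | 2.52 | 2.38 | 2 |
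| $A=4,\ R=2$ | 8 | 5.04 | 4.42 | 4.19 | 4 |

The case $m=1$ includes every conventional SMART followed by use of the estimated best DTR. Estimating the optimal value is cheaper and needs no adaptation.

**Theorem 2.** *Fix $2\le R\le A$. There is a single-cohort design with $A^K\exp\{O(K\epsilon_K)\}$ patients and an estimator $\hat p$ such that $|\hat p-p^*|=O(\epsilon_K)$ with probability tending to one, uniformly over models. Its randomization probabilities are drawn before the trial. For fixed $\eta\in(0,1)$, no design with at most $(A-\eta)^K$ patients, adaptive or not, admits a uniformly consistent estimator of $p^*$.*

The upper bounds also apply when some histories offer fewer treatments, as for responders in M-Bridge, because several labels may denote the same treatment. The lower bounds concern the unrestricted SMART.

## 4 Adaptive Allocation Process

We first describe an idealized trial in which a response law is read exactly once enough patients are directed to it. We also assume that the model is *rounded*, meaning that every nonzero response probability is at least $K^{-2}$. Appendix A.5 removes both simplifications at the price of a factor $O(K^{10})$ in sample size.

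An *allocation* at a history $v$ is a finite measure $\alpha$ on the DTRs starting from $v$. Its total mass $|\alpha|$ is its *size*. It *covers* the pair $(h,a)$ if
$$P(h\mid v)\,\alpha\{d:h\in d,\ d(h)=a\}\ge1.$$
The idealized trial reveals the response laws of the covered pairs.

Allocations can be composed. Let $d$ be a rule for the next several stages, and let $\alpha_\ell$ be allocations of a common size at the histories $\ell$ where those stages end. Then $[d;\alpha_\ell]$ denotes the allocation of that size which follows $d$ and draws its continuation at each $\ell$ independently, in proportion to $\alpha_\ell$. If $\ell\in d$ and $\lambda P(\ell\mid v)\ge1$, then $\lambda[d;\alpha_\ell]$ covers everything that $\alpha_\ell$ covers.

Set $j=\lceil(\log K)^{1/5}\rceil$ and $D=j^{10}$. Call a history a *checkpoint* if the number $K'$ of remaining stages is a multiple of $D$.

**Proposition 3.** *There are random allocations $\alpha_v$ at the checkpoints, drawn without reference to the model, and statistics $\hat V(v)$ with the following properties in every rounded model.*

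*(i) The size of $\alpha_v$ depends only on $K$ and $K'$, and is at most $A^{K'}\exp\{O(K\epsilon_K)\}$.*

*(ii) $\hat V(v)$ is determined by the random draws and the laws covered by $\alpha_v$.*

*(iii) With probability at least $1-e^{-K}$, every checkpoint satisfies $V(v)-O(\epsilon_K)\le\hat V(v)\le V(v)$.*

### 4.1 Allocation of the Cohorts

For finite $m$, put $x_0=0$ and
$$x_i=\frac{1+\theta+\cdots+\theta^{i-1}}{1+\theta+\cdots+\theta^{m-1}},\qquad\text{so that}\qquad R^{x_i}A^{1-x_{i-1}}=\beta_m\quad(1\le i\le m).\tag{1}$$
Let $k_0=0$, and let $k_i$ be a checkpoint depth nearest to $x_iK$. In particular, $k_m=K$.

Before cohort $i$, the treatment rules for the first $k_{i-1}$ stages have been fixed. The cohort follows these rules and is then randomized equally until depth $k_i$. From each history $w$ at that depth, it continues in proportion to $\alpha_w$ plus a unit mass on an arbitrary DTR. The size of this allocation is
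$$K R^{k_i}A^{k_i-k_{i-1}}(1+|\alpha_w|)\le\beta_m^K e^{o(K)}.\tag{2}$$

Call $w$ *heavy* if it agrees with the fixed rules and $P(w)\ge R^{-k_i}/K$. The allocation covers every pair $(h,a)$ before depth $k_i$ that agrees with the fixed rules and has $P(h)\ge R^{-k_i}/K$. For heavy $w$, it also covers everything that $\alpha_w$ covers. Hence it reveals the heavy histories, their probabilities and their statistics $\hat V(w)$.

At interim analysis $i$, extend the fixed rules to depth $k_i$ so as to maximize
$$\sum_{w\in d,\ w\text{ heavy}}P(w)\hat V(w).\tag{3}$$
After $m$ analyses the rules form a complete DTR $\hat d$, which is given to all remaining patients.

### 4.2 Backward Recursion

We now construct the objects in Proposition 3. A *curve* is a nondecreasing function of an integer *level* $u$ that vanishes for $u<0$. The recursion passes backward a curve $L_v(u)$, a lower bound for $V(v)$ obtained from an allocation $\alpha_v(u)$. It proceeds in blocks of $j$ stages, and each extra level costs a factor $A^j$.

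Examining every treatment sequence in a block costs one level. Doing only this would postpone the curve by one level per block, for an extra factor $A^K$ overall. We supplement that examination with a few random rules at the current level. This reduces the average postponement to $o(1)$ levels per block.

Put
$$\delta=\frac1j,\quad \kappa=\delta^2A^{-j},\quad B=\lceil2j^3\log A\rceil,\quad U=\left\lfloor\frac{K}{j\sqrt{\log j}}\right\rfloor,\quad \bar s=\lceil2\log_2K\rceil.$$
Let $\mathcal C$ be the set of powers of two in $[K^{-2},1]$. Only levels $u\le U$ are computed. At a terminal history, $L_v(u)=V(v)\in\{0,1\}$ for $u\ge0$. Allocations are zero at terminal histories and at negative levels.

**One block.** The *exits* of $v$ are the histories $\ell$ lying $j$ stages later, and a *rule* is a DTR for these $j$ stages. Suppose that curves and allocations have been defined at the exits. Write $p_\ell=P(\ell\mid v)$, and omit exits with $p_\ell=0$ from all sums.

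Let $s_\ell$ be the least integer $s\ge0$ with $p_\ell A^{js}\ge\kappa$. Rounding gives $s_\ell\le\bar s$. For $c\in\mathcal C$, define the following functions of the exit:
$$M_\ell(u)=L_\ell(u-s_\ell),\qquad f_{u,c}=\min\{M(u),\,M(u-1)+c\},\qquad \psi_{u,c}=\frac{f_{u,c}-M(u-1)}{c}.$$
Note that $0\le\psi_{u,c}\le1$. A rule $d$ induces the distribution $Q_d(\ell)=p_\ell 1\{\ell\in d\}$. Let $\mathcal Q$ be the convex hull of these distributions, let $Q_0(\ell)=A^{-j}p_\ell$, and write $Q\psi=\sum_\ell Q(\ell)\psi(\ell)$.

**The probe.** An exit $\ell$ is *regular* if $P(\ell\mid w)\ge\delta^2A^{-r}$ for its ancestor $w$ lying $r$ stages earlier, for every $1\le r\le j$. A regular exit has $p_\ell\ge\kappa$ and $s_\ell=0$. Its *class* is the integer $i$ with $2^i\kappa\le p_\ell<2^{i+1}\kappa$, so $0\le i\le I=\lfloor\log_2(1/\kappa)\rfloor$.

The *probe* at $v$ consists of $j^{11}$ independent samples. For each class $i$, a sample contains $q2^i$ independent uniformly random rules, where $q=8Aj^3(I+1)$. Let $\mathcal S$ be the set of regular exits that agree with a sampled rule of their own class. For $Q\in\mathcal Q$ and $0\le\psi\le1$, each sample gives the estimate
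$$\sum_{i=0}^{I}\frac{1}{q2^i}\sum_{d\text{ of class }i}\ A^j\sum_{\substack{\ell\in d\\ \ell\text{ regular of class }i}}Q(\ell)\psi(\ell).\tag{4}$$
Let $\underline Q\psi$ be the median of these estimates minus $\delta$. It uses $\psi$ only on $\mathcal S$.

**The candidates.** For a real function $\phi$ on the exits, let $Q[\phi]$ maximize $Q\phi-\mathrm{KL}(Q\Vert Q_0)$ over $\mathcal Q$. The list $\mathcal L_{u,c}$ contains $Q[\phi]$ for every
$$\phi=\delta\left\{\frac{M(u-1)}{c}+\sum_{i=1}^{r}\frac{f_{u_i,c_i}}{c_i}\right\},\qquad 0\le r\le B,\quad 0\le u_1<\cdots<u_r<u,\quad c_i\in\mathcal C.$$
This list uses the curves $M_\ell$ only up to level $u-1$, and does not depend on the probe at $v$.

**The curve.** For $0\le u\le U$, let $L_v(u)$ be the largest of $L_v(u-1)$,
$$\max_d\sum_\ell Q_d(\ell)\,M_\ell\big(u-1+1\{\ell\in\mathcal S\}\big),\tag{5}$$
and
$$\max_{c\in\mathcal C}\ \max_{Q\in\mathcal L_{u,c}}\big\{QM(u-1)+c\,\underline Q\psi_{u,c}\big\}.\tag{6}$$

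**The allocation.** Let $\alpha_v(u)$ be the sum of:

1. mass $(AK^2)^j$ spread uniformly over all DTRs from $v$;
2. $\kappa^{-1}A^{js}[d;\alpha_\ell(u-1-s)]$, for each of the $A^j$ fixed treatment sequences $d$ and each $0\le s\le\bar s$;
3. $(2^i\kappa)^{-1}[d;\alpha_\ell(u)]$, for each class $i$ and each sampled rule $d$ of that class.

The first part reveals all $p_\ell$. By induction, the second reveals every $M_\ell$ up to level $u-1$, and the third reveals $M_\ell(u)$ on $\mathcal S$. Thus $\alpha_v(u)$ reveals $L_v$ up to level $u$.

**Checkpoints.** At a nonterminal checkpoint $v$, start from the curves and allocations at the checkpoints $D$ stages later. Carry out the recursion through the intervening blocks $K^3$ times, with independent probes in every block of every repetition. Define $L_v(u)$ as the $(K+1)$th largest of the resulting values, and $\alpha_v(u)$ as the sum of the resulting allocations. Finally, put $\hat V(v)=L_v(U)$ and $\alpha_v=\alpha_v(U)$.

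## 5 Discussion

For fixed $2\le R\le A$ and many stages, updating the allocation between cohorts changes the exponential rate of the trial size needed to avoid excess failures. No Markov property, regression model or separation between treatments is required. As the number of interim analyses grows, the rate approaches $A$. This is the rate already needed to search the fixed treatment sequences, so tailoring treatment to responses then adds no exponential cost.

The results have several limitations. The lower-order factors are large and $\epsilon_K$ decreases very slowly, so we do not recommend this construction for a trial as short as M-Bridge. Its randomization probabilities need not stay away from zero. Our criterion controls failures and the quality of the selected DTR, but unlike that of Ghosh et al. (2024), it does not fix the variance of individual treatment comparisons. We have not determined the true size of the lower-order factor, or the thresholds for finite $m$ when $R>A$.

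## A Appendix: Technical Details

In A.1–A.4 the model is rounded. Fix a DTR that is optimal from every history, and let $Q^*$ be its distribution on the exits of the block under discussion.

### A.1 Derivation of the Accuracy of the Probe

Call $\underline Q\psi$ *accurate* if $Q\psi-3\delta\le\underline Q\psi\le Q\psi$. The following proof combines the second-moment calculation for percolation on trees (Lyons, 1992) with the usual median-of-means argument.

**Lemma 1.** *For fixed $Q\in\mathcal Q$ and $0\le\psi\le1$, the estimate $\underline Q\psi$ is accurate with probability at least $1-\exp(-j^{11}/8)$.*

*Proof.* Under any rule, a history has at most $R^r\le A^r$ descendants $r$ stages later. The exits violating regularity at a given $r$ therefore have total probability at most $\delta^2$. All irregular exits have probability at most $j\delta^2=\delta$. Hence the mean of (4) lies in $[Q\psi-\delta,Q\psi]$.

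For a uniformly random rule $d$, let $W=A^j\sum Q(\ell)\psi(\ell)$, summed over the regular exits $\ell\in d$ of class $i$. Since $E(W^2)$ is convex in $Q$, it suffices to bound it when $Q=Q_{d'}$ for a rule $d'$.

Take regular exits $\ell,\ell'\in d'$, possibly equal. Let $w$ be their last common history before the exits, lying $r$ stages earlier. Both agree with $d$ with probability $A^{-(j+r-1)}$. For fixed $\ell$ and $r$, the probabilities $p_{\ell'}$ sum to at most $P(w\mid v)\le p_\ell A^r/\delta^2$. Consequently,
$$E(W^2)\le\sum_{\ell}p_\ell\sum_{r=1}^{j}A^{j-r+1}\frac{p_\ell A^r}{\delta^2}\le jA\,2^{i+1},$$
where the outer sum is over regular $\ell\in d'$ of class $i$.

The variance of (4) is thus at most $2jA(I+1)/q=\delta^2/4$. By Chebyshev's inequality, each sample is within $\delta$ of its mean with probability at least $3/4$. Hoeffding's inequality gives the claim for the median. ∎

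Put $Z_{u,c}=\{\ell:\psi_{u,c}(\ell)\ge Q^*\psi_{u,c}-4\delta\}$. Call a block *sound* if all estimates in (6), and all estimates $\underline Q^*1_{Z_{u,c}}$, are accurate for $0\le u\le U$ and $c\in\mathcal C$. There are $K^{O(B)}=\exp\{O(j^8)\}$ such estimates. Their arguments are independent of the block's own probe.

A repetition contains $\exp\{O(j^{10})\}$ blocks, and we call it sound if all of them are sound. Conditionally on the curves at the later checkpoints, the repetitions are independent. By Lemma 1, each is unsound with probability at most $\exp(-j^{11}/9)$. More than $K$ are unsound with probability at most $\{K^3\exp(-j^{11}/9)\}^K$. There are at most $2(AR)^K$ checkpoints, so the event
$$\mathcal G=\{\text{at every checkpoint, at most }K\text{ repetitions are unsound}\}$$
has probability at least $1-e^{-K}$.

### A.2 Derivation of the Guarantee for One Block

**Lemma 2.** *In a sound block, $L_v(u)\le\max_dQ_dM(u)$. Moreover, there are numbers $\omega_u\in\{\kappa,1\}$, equal to $\kappa$ for at most $B$ levels, such that*
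$$L_v(u)\ge(1-\omega_u)Q^*M(u-1)+\omega_u\big[Q^*\min\{M(u),M(u-1)+c\}-4\delta c\big]\tag{7}$$
*for all $0\le u\le U$ and $c\in\mathcal C\cup\{0\}$.*

The lists enumerate runs of an online learner on short subsequences, as in Ben-David et al. (2009). The learner is the optimistic regularized leader of Rakhlin and Sridharan (2013).

*Proof.* The upper bound follows from accuracy and the monotonicity of the curves $M_\ell$. The case $c=0$ of (7) follows from (5).

We next show that (7) always holds with $\omega_u=\kappa$. Since $0\le\psi_{u,c}\le1$, we have $Q^*(Z_{u,c})\ge4\delta$. Its accurate estimate is positive, so $\mathcal S\cap Z_{u,c}$ contains an exit $\ell$ with $Q^*(\ell)=p_\ell\ge\kappa$. By (5),
$$L_v(u)\ge Q^*M(u-1)+\kappa c\,(Q^*\psi_{u,c}-4\delta),$$
as required.

Call $u$ *exceptional* if, for some $c\in\mathcal C$, every $Q\in\mathcal L_{u,c}$ satisfies $Qf_{u,c}<Q^*f_{u,c}-\delta c$. At any other level, (6) and accuracy give (7) with $\omega_u=1$. It remains to show that at most $B$ levels are exceptional.

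Let $\Omega(\phi)=\max_{Q\in\mathcal Q}\{Q\phi-\mathrm{KL}(Q\Vert Q_0)\}$. By Pinsker's inequality the objective is 1-strongly concave in the $\ell_1$ norm. Its value at $Q$ is therefore at most $\Omega(\phi)-\frac12\Vert Q-Q[\phi]\Vert_1^2$. It follows that, for $0\le\psi\le1$,
$$\Omega(\phi+\delta\psi)\le\Omega(\phi)+\delta\,Q[\phi]\psi+\delta^2/2.\tag{8}$$

Suppose that $u_1<\cdots<u_{B+1}$ are exceptional, with witnesses $c_1,\dots,c_{B+1}$. Define
$$\phi_r=\delta\sum_{i\le r}\frac{f_{u_i,c_i}}{c_i},\qquad Q_r=Q\left[\phi_{r-1}+\frac{\delta M(u_r-1)}{c_r}\right]\in\mathcal L_{u_r,c_r}.$$
By (8), the definition of $\Omega(\phi_{r-1})$ and exceptionality,
$$\Omega(\phi_r)-\Omega(\phi_{r-1})\le Q_r(\phi_r-\phi_{r-1})+\frac{\delta^2}{2}<Q^*(\phi_r-\phi_{r-1})-\frac{\delta^2}{2}.$$
Since $\Omega(0)=0$, summation gives $\Omega(\phi_{B+1})<Q^*\phi_{B+1}-j\log A$. This is impossible because $\mathrm{KL}(Q^*\Vert Q_0)=j\log A$. ∎

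### A.3 Derivation of the Average Postponement

Lemma 2 leaves two difficulties. A large increment of the curve might meet an exceptional level in every block. An increment might also be carried by so few exits that the probe misses it. We control the first by limiting the slope of the curve at many scales, and the second by entropy.

Let $N$ be an eventually constant curve with values in $[0,1]$, and write $\Delta N(u)=N(u)-N(u-1)$. Its rate-limited version, familiar from network calculus (Le Boudec and Thiran, 2001), is
$$N^c(u)=\min_{s\ge0}\{N(u-s)+cs\}=\min\{N(u),\,N^c(u-1)+c\}.$$
This is a curve with increments at most $c$. Define
$$\Psi_c(N)=\sum_{u\ge0}\{N(\infty)-N^c(u)\},\qquad H(N)=-\sum_u\Delta N(u)\log\Delta N(u).$$
Let $\bar\Psi$ be the average of $\Psi_c$ over the powers of two in $[K^{-1/2},K^{-1/4}]$, and put
$$\Phi(N)=\bar\Psi(N)-\frac{2H(N)}{\log j}.$$

If $\nu$ blocks remain after $v$, call a curve $N$ a *minorant* at $v$ when $N(u)\le L_v(u)$ for $u\le U$ and $N(u)=V(v)$ for $u\ge\nu(\bar s+1)$.

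**Lemma 3.** *If a sound block has minorants $N_\ell$ at its exits, then it has a minorant $N$ at $v$ with*
$$\Phi(N)\le\sum_\ell Q^*(\ell)\Phi(N_\ell)+O(1/\log j).$$

*Proof.* In this proof, $E$ denotes averaging over $\ell\sim Q^*$. Put
$$\tilde N_\ell(u)=N_\ell(u-s_\ell),\qquad \Delta_\ell=\Delta\tilde N_\ell,\qquad \bar N=E\tilde N_\ell,\qquad g=E\Delta_\ell,$$
$$\sigma(u)=\max_{c\in\mathcal C\cup\{0\}}\big[E\min\{\Delta_\ell(u),c\}-4\delta c\big]\in[0,g(u)].$$
Let $y(u)=\omega_u\sigma(u)$ for $0\le u\le U$, and $y(u)=g(u)$ otherwise. Define
$$N(u)=\bar N(u-1)+y(u).$$
Then $\bar N(u-1)\le N(u)\le\bar N(u)$, so $N$ is a curve that reaches $V(v)$ by the required level. The right side of (7) is nondecreasing in $M$, and $M_\ell\ge\tilde N_\ell$ up to level $U$. Hence $N$ is a minorant.

*Step 1: increments carried by few exits.* We bound $T=\sum_{u=0}^U\{g(u)-\sigma(u)\}$. Fix a level with $g>0$, and take the least $c\in\mathcal C$ with $c\ge\min(1,g\sqrt j)$. Then $c\le2g\sqrt j+2K^{-2}$, so
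$$g-\sigma\le E\big[\Delta_\ell1\{\Delta_\ell>g\sqrt j\}\big]+\frac{8g}{\sqrt j}+\frac{8}{K^2}.$$
Since $x\log x\ge-1$,
$$E\big[\Delta_\ell1\{\Delta_\ell>g\sqrt j\}\big]\le\frac{2}{\log j}\left(E\Big[\Delta_\ell\log\frac{\Delta_\ell}{g}\Big]+g\right).$$
The quantities $E[\Delta_\ell\log(\Delta_\ell/g)]$ are nonnegative by Jensen's inequality. Their sum over all levels is $H(\bar N)-EH(N_\ell)$.

The increments of $N$ arise by splitting each $g(u)$ into $y(u)$ and $g(u)-y(u)$, and joining the second part to $y(u+1)$. The function $\xi(x)=-x\log x$ satisfies
$$\xi(x+x')\le\xi(x)+\xi(x')\le\xi(x+x')+(x+x')\log2.$$
Thus $H(\bar N)\le H(N)+\log2$. Using $\sum_ug(u)\le1$ and $U+1\le K$, we obtain
$$T\le\frac{2}{\log j}\{H(N)-EH(N_\ell)\}+O(1/\log j).\tag{9}$$

*Step 2: one rate limit.* Fix a scale $c$ occurring in $\bar\Psi$, and put $G=E\tilde N_\ell^{\,c}$. We have $Es_\ell\le\sum_{s\ge0}R^j\kappa A^{-js}\le2\delta^2$. Therefore
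$$\sum_{u\ge0}\{V(v)-G(u)\}\le E\Psi_c(N_\ell)+2\delta^2.$$
Let $b(u)=\{G(u)-N(u)\}_+$ and $b^*=\max_ub(u)$. Since $G(u)\le\bar N(u-1)+E\min\{\Delta_\ell(u),c\}$,
$$b(u)\le\big[E\min\{\Delta_\ell(u),c\}-y(u)\big]_+.\tag{10}$$
In particular, $b^*\le c$, the function $b$ vanishes outside $[0,U]$, and $\sum_ub(u)\le T+Bc$.

The difference $z=G-N^c$ satisfies $z(-1)=0$ and
$$z(u)=\max\{G(u)-N(u),\ z(u-1)+\Delta G(u)-c\}.$$
Because $0\le\Delta G\le c$, induction gives $z\le b^*$. Hence
$$z(u)\le b(u)+\{b^*+\Delta G(u)-c\}_+\le b(u)+\frac{b^*}{c}\Delta G(u).$$
Summing and using $\sum_u\Delta G(u)\le1$ gives
$$\Psi_c(N)\le E\Psi_c(N_\ell)+2\delta^2+T+Bc+b^*/c.\tag{11}$$

*Step 3: averaging over rate limits.* By the definition of $\sigma$, we have $E\min\{\Delta_\ell(u),c\}\le\sigma(u)+4\delta c$. If $\omega_u=1$, then (10) gives $b(u)\le4\delta c$. If $\omega_u=\kappa$, it gives $b(u)=0$ when $c\le\kappa\sigma(u)$, and $b(u)\le5\delta c$ when $c\ge\sigma(u)/\delta$.

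Thus $b^*/c\le5\delta$ unless $c$ lies in one of at most $B$ intervals $(\kappa\sigma(u),\sigma(u)/\delta)$. Together these contain $O(Bj)=O(j^4)$ powers of two. The number of scales in $\bar\Psi$ has order $j^5$, and $b^*/c\le1$ always. The average of $b^*/c$ is therefore $O(1/j)$. Also $Bc\le BK^{-1/4}=O(1/j)$. Averaging (11) and substituting (9) proves the lemma. ∎

### A.4 Derivation of Proposition 3

Property (ii) was checked in the construction.

For (i), the sizes are nonrandom and agree across histories of equal depth. Suppose that $|\alpha_\ell(u)|\le CA^{ju}$ for all $u$, where $C\ge(AK^2)^j$. One block gives
$$|\alpha_v(u)|\le CA^{ju}\big[1+\kappa^{-1}\{\bar s+1+j^{11}q(I+1)\}\big]=CA^{ju}\cdot A^jj^{O(1)}.$$
Each checkpoint contributes a further factor $K^3$. Consequently,
$$|\alpha_v(U)|\le A^{K'}(AK^2)^j\,j^{O(K/j)}K^{3K/D}A^{jU}=A^{K'}\exp\{O(K\epsilon_K)\}.$$

For (iii), work on $\mathcal G$. We show by backward induction over checkpoints that $L_v\le V(v)$, and that there is a minorant satisfying
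$$\Phi(N)\le\sqrt K+O(\nu/\log j),\tag{12}$$
where $\nu$ blocks remain. At a terminal history, take $N(u)=V(v)1\{u\ge0\}$. It has $H(N)=0$ and $\Psi_c(N)\le1/c\le\sqrt K$.

At an earlier checkpoint, Lemmas 2 and 3 carry both assertions through every sound repetition. At most $K$ repetitions are unsound, so the $(K+1)$th largest value is at most $V(v)$. At most $K(U+1)\le K^2$ repetitions exceed this order statistic at some level. Since $K+K^2<K^3$, some sound repetition lies at or below $L_v$ at every level. Its minorant is also a minorant for $L_v$, which completes the induction.

A minorant has at most $K^2$ nonzero increments, so $H(N)=O(\log K)$. By monotonicity and (12),
$$(U+1)\{V(v)-L_v(U)\}\le\bar\Psi(N)=O\!\left(\frac{K}{j\log j}\right).$$
Dividing by $U+1$ gives an error of $O(1/\sqrt{\log j})=O(\epsilon_K)$. ∎

### A.5 Derivation of the Upper Bounds

**The idealized trial.** Let $v_i$ be the best success probability among DTRs extending the rules fixed at analysis $i$, with $v_0=p^*$. Under any DTR extending the earlier rules, the non-heavy histories at depth $k_i$ have total probability at most $1/K$. On $\mathcal G$, the maximum in (3) is therefore at least $v_{i-1}-O(\epsilon_K)$. It is at most $v_i$ because $\hat V\le V$. Hence
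$$p_{\hat d}=v_m\ge p^*-O(\epsilon_K).$$

For Theorem 2, run only the first cohort, taking $k_1$ to be the checkpoint depth in $[0,D)$. Its size is at most $A^K\exp\{O(K\epsilon_K)\}$. Let $\hat p$ be the maximum in (3). The same inequalities give $|\hat p-p^*|=O(\epsilon_K)$.

**The real trial.** Now let the model be arbitrary, and put $n_0=K^{10}$. Implement an allocation $\alpha$ with $\lceil8n_0|\alpha|\rceil$ patients, each following an independent DTR drawn from $\alpha/|\alpha|$. Equivalently, randomize a patient with history $h$ to treatment $a$ with probability
$$\frac{\alpha\{d:h\in d,\ d(h)=a\}}{\alpha\{d:h\in d\}}.$$

Represent the responses at each pair $(h,a)$ by an independent, identically distributed sequence, used in order as patients arrive there. Take the frequencies of its first $n_0$ terms, set those below $K^{-2}$ to zero, and renormalize. This defines a rounded model $\hat\gamma$ at all pairs, whether visited or not. It is independent of the probes.

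By Hoeffding's inequality, all frequencies are within $K^{-4}$ of their means with probability $1-O\{(AR)^Ke^{-2K^2}\}$. On that event,
$$\Vert\hat\gamma(\cdot\mid h,a)-\gamma(\cdot\mid h,a)\Vert_1=O(K^{-2}),\qquad \hat\gamma\le\{1+O(K^{-2})\}\gamma.$$
The success probability of every DTR then differs by $O(1/K)$ between the two models. Path probabilities under $\hat\gamma$ are at most twice those under $\gamma$. A pair covered under $\hat\gamma$ therefore has an expected count of at least $4n_0$ in the real cohort.

Given the earlier cohorts and the probes, the count at each pair is binomial. By Chernoff's inequality, a count with mean at least $4n_0$ falls below $n_0$ with probability at most $e^{-n_0}$. A union bound shows that, with probability tending to one, this happens at no pair in any of the $m$ cohorts.

The real trial can then read $\hat\gamma$ at every required pair, and it reproduces the idealized trial for $\hat\gamma$. If a required count is too small, it continues arbitrarily with the same cohort sizes. Uniformly over models, we obtain the upper bound of Theorem 2 and $p^*-E(p_{\hat d})\to0$.

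If $n\ge(\beta_m+\eta)^K$, then (2) shows that the first $m$ cohorts contain $o(n)$ patients. All other patients receive $\hat d$, which proves Theorem 1(a) for finite $m$. The case $m=\infty$ follows because $\beta_m\downarrow A$. ∎

### A.6 Derivation of the Lower Bounds

The argument limits how far each cohort can extend the known part of a hidden regime. Huang et al. (2022) use this principle for batched reinforcement learning.

Choose a DTR $d^*$ uniformly at random. Let all intermediate responses be independent and uniform, regardless of treatment, and draw them in advance. A patient succeeds exactly when all $K$ treatments agree with $d^*$. Then $p^*=1$. For Theorem 1(b), it suffices to show that every patient's success probability, averaged over $d^*$, tends to zero uniformly.

**Unrestricted adaptation.** Run the same design with every outcome recorded as a failure. Its assignments are independent of $d^*$, so some patient follows $d^*$ with probability at most $nA^{-K}$. If no patient does, the two trials coincide. This proves Theorem 1(b) for $m=\infty$.

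It also shows that the law of the data is within total variation distance $nA^{-K}$ of its law under a model with $p^*=0$. This proves the lower bound in Theorem 2.

**Finitely many analyses.** Now put $k_i=\lfloor x_iK\rfloor$ for $0\le i<m$, and $k_m=K-\lceil\sqrt K\rceil$. Fix a patient $t$. Let $w_i$ be the history of depth $k_i$ generated by $d^*$ and this patient's responses.

Define *trial $i$* using the same design, randomization and responses, but record a failure for everyone who passes through $w_i$. This trial does not depend on the values of $d^*$ at $w_i$ and its extensions. Conditionally on everything else, any given patient in trial $i$ passes through $w_i$ and follows $d^*$ to the end with probability at most $A^{k_i-K}$.

Let $\mathcal E_i$ be the event that, in the real trial, someone in the first $i$ cohorts passes through $w_i$ and succeeds. The event $\mathcal E_0$ is empty. Outside $\mathcal E_i$, the real trial and trial $i$ make the same assignments in the first $i+1$ cohorts.

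Suppose that patient $t$ belongs to cohort $i+1$ and succeeds. If $\mathcal E_i$ does not occur, then $t$ follows $d^*$ in trial $i$. Otherwise $\mathcal E_r\setminus\mathcal E_{r-1}$ occurs for some $1\le r\le i$. In that case, another patient shares the first $k_r$ responses of $t$ and follows $d^*$ in trial $r-1$. Each other patient shares those responses with probability $R^{-k_r}$. A union bound and (1) give
$$\Pr(t\text{ succeeds})\le(m+1)A^{k_m-K}+n\sum_{r=1}^{m}R^{-k_r}A^{k_{r-1}-K}\le o(1)+n\beta_m^{-K}e^{O(\sqrt K)}.$$
This tends to zero when $n\le(\beta_m-\eta)^K$, proving Theorem 1(b).

Finally, a DTR recommended after $m$ cohorts can be regarded as the treatment of one additional patient in a further cohort. The same bounds give $E(p_{\hat d})\to0$, for finite or infinite $m$. This proves the remaining assertion of Theorem 1. ∎
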